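# The price of changing the norm in distributionally robust total flow time scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust scheduling of $n$ jobs on $m$ identical machines leads to minimizing the mean of the total flow time plus an $\ell_2$ regularization term. Novak, Gnatowski and Šůcha replaced this term by an $\ell_1$ norm, which often reduces the problem to sorting, and observed nearly the same trade-off between mean and standard deviation. We determine how much this substitution can lose, even when the regularization weight is tuned in hindsight.

The worst-case loss is a factor of $\Theta((n/m)^{1/8})$ for independent jobs, and $\Theta(\min\{n^{1/4},n/m\})$ when the square root of the covariance matrix is entrywise non-negative. For their copositive matrices and $n\ge 2m$, it is $\Theta(n^{1/2})$. On a single machine it can be $\Omega(n^{1/2-\varepsilon})$, for any fixed $\varepsilon>0$, even if all correlations exceed $0.99$.

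For independent jobs, we find the exact exponent for every pair of norms $\ell_p,\ell_q$ with finite $p$ and $q$. We also show that sorting independent jobs by $\mu_j+\theta\sigma_j^{4/3}$ instead of $\mu_j+\theta\sigma_j$ reduces the loss to $\Theta(\log^{1/12}(2n/m))$, and that no power of $\sigma_j$ achieves a better order.

*Keywords:* scheduling, distributionally robust optimization, total flow time, norm regularization, worst-case analysis

## 1. Introduction

A planner who faces uncertain processing times usually wants to see a range of schedules, from the cheapest on average to the most stable. Such a range is obtained by solving a regularized problem for many values of its weight. It is therefore attractive to use a regularizer that makes each run fast.

Novak, Gnatowski and Šůcha [8] pursued this idea for the total flow time. They replaced the $\ell_2$ norm of the distributionally robust model by the $\ell_1$ norm, and the two trade-off curves were almost indistinguishable on random instances. They left open how the solutions obtained with different norms differ. We give a quantitative, worst-case answer, and with it the limit of any guarantee for their algorithms.

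### 1.1. Problem statement

There are $n$ jobs and $m\le n$ identical machines. Let $L=\lceil n/m\rceil$. A *schedule* is obtained by listing the jobs in some order and giving the $r$-th job the *position* $\lceil r/m\rceil$. We identify it with the vector $\pi$ of positions and write $\Pi$ for the set of schedules. As in [3, 8], positions are counted from the end of each machine's sequence, so the total flow time for processing times $\tilde p$ is $\pi^\top\tilde p$. Job $i$ is *below* job $j$ if $\pi_i<\pi_j$.

The data are a mean vector $\mu\ge0$ and a covariance matrix $\Sigma$. Let $A=\Sigma^{1/2}$ be its symmetric positive semidefinite square root. For real $p\ge1$, put
$$M(\pi)=\mu^\top\pi,\qquad R_p(\pi)=\|A\pi\|_p .$$
We assume that both are positive on $\Pi$. The problem DR-PTFT($\ell_p$) of [8] is
$$\min_{\pi\in\Pi}\; M(\pi)+\gamma R_p(\pi). \tag{1.1}$$
For $p=2$ this is the model of Chang et al. [3], and $R_2$ is the standard deviation of the total flow time.

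The jobs are *independent* if $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Following [8], $A$ is *copositive* if $A\pi\ge0$ for all $\pi\in\Pi$. In that case $R_1(\pi)=(A\mathbf 1)^\top\pi$, so the $\ell_1$ problem is solved by listing the jobs in non-increasing order of $\mu+\gamma A\mathbf 1$. This is the algorithm SORT($\ell_1$) of [8].

### 1.2. The price of a substituted norm

Suppose that risk is measured by $R_p$, but schedules are computed with $R_q$. The *$\ell_q$ curve* $\mathcal P_q$ is the set of all schedules that minimize $M+\theta R_q$ for some $\theta\in[0,\infty]$. Here $\theta=\infty$ means minimizing $R_q$ alone.

**Definition.** The *price* of a set $\mathcal P\subseteq\Pi$ is
$$\operatorname{price}_p(\mathcal P)=\max_{\pi^*\in\Pi}\ \min_{\pi\in\mathcal P}\ \max\left\{\frac{M(\pi)}{M(\pi^*)},\frac{R_p(\pi)}{R_p(\pi^*)}\right\}.$$

This is the factor within which $\mathcal P$ covers the Pareto front of $(M,R_p)$. It is at least $1$. Multiplying $\mu$ and $A$ by separate positive constants changes neither the curves nor their prices.

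Up to a factor of two, the price is also an approximation ratio:
$$\tfrac12\operatorname{price}_p(\mathcal P)\le\sup_{\gamma>0}\frac{\min_{\mathcal P}(M+\gamma R_p)}{\min_{\Pi}(M+\gamma R_p)}\le\operatorname{price}_p(\mathcal P). \tag{1.2}$$
The right inequality is immediate. For the left one, take the maximizing $\pi^*$ and $\gamma=M(\pi^*)/R_p(\pi^*)$. A lower bound on the price of $\mathcal P_q$ thus applies to a user who computes the whole curve exactly and keeps its best member.

**Example 1.** Take one machine, a large integer $K$, and four groups of independent jobs.

| Number of jobs | $1$ | $K$ | $K^7$ | $K^8$ |
|---|---|---|---|---|
| $\mu_j$ | $0$ | $K^{-2}$ | $K^{-14}$ | $0$ |
| $\sigma_j$ | $1$ | $0$ | $0$ | $2K^{-12}$ |

Listing the groups from left to right gives $M=O(1)$ and $R_2=O(1)$. Now sort by $\mu_j+\theta\sigma_j$. If $\theta<K^{-2}$, the first group is listed after the second, and $R_2\ge K$. Otherwise the third is listed after the fourth, and $M\ge K$. Every weight loses a factor of order $K\approx n^{1/8}$.

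### 1.3. Contributions and paper organization

Since $\|x\|_2\le\|x\|_1\le\sqrt n\|x\|_2$, we always have $\operatorname{price}_2(\mathcal P_1)=O(\sqrt n)$. We know of no earlier improvement of this bound and of no earlier lower bound. For $p=2$, our results are as follows.

| Instances | Schedules | Worst-case price |
|---|---|---|
| independent jobs | $\ell_1$ curve | $\Theta(L^{1/8})$ |
| independent jobs | sorting by $\mu_j+\theta\sigma_j^{4/3}$ | $\Theta(\log^{1/12}(2L))$ |
| $A\ge0$ entrywise | $\ell_1$ curve | $\Theta(\min\{n^{1/4},L\})$ |
| $A$ copositive, $n\ge2m$ | $\ell_1$ curve | $\Theta(n^{1/2})$ |
| all correlations above $1-\delta$, $m=1$ | $\ell_1$ curve | $\Omega(n^{1/2-\varepsilon})$ and $O(n^{1/2})$ |

More precisely:

1. for independent jobs, we determine the price of $\ell_q$ with respect to $\ell_p$ for all finite $p\ne q$ (Section 3.2);
2. we find the best power of $\sigma_j$ for sorting independent jobs, and prove a matching lower bound that holds even if the power is chosen in hindsight (Section 3.3);
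3. we prove the tight guarantee of SORT($\ell_1$) for $A\ge0$, and show that for copositive $A$ and $n\ge 2m$ the trivial guarantee has the right order (Sections 4.1 and 4.2);
4. we show that on one machine, positive correlations alone do not improve the exponent $1/2$ (Section 4.3).

Section 2 reviews related work and Section 5 concludes.

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $p$ and $q$, unless stated otherwise. We write $x\asymp y$ if $x\lesssim y\lesssim x$. The indicator vector of a set $G$ is $\mathbf 1_G$, and $e_j$ is the $j$-th unit vector. Vector inequalities are entrywise. We often use $mL\le2n$.

## 2. Related work

### 2.1. Mean–risk models of total flow time

Daniels and Carrillo [4] studied schedules that are judged by the mean and variance of the total flow time. Chang et al. [3] derived (1.1) with $p=2$ from a moment ambiguity set and gave an exact algorithm for independent jobs. Kasperski and Zieliński [6] treat risk-averse criteria with discrete scenarios.

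The closest work is [8], from which we take the $\ell_p$ formulations, the copositive class and SORT($\ell_1$). Its comparison of the solutions under different norms is experimental. Our worst-case bounds do not contradict those experiments. They also concern formulations rather than computational hardness. For example, Nikolova's approximation scheme for mean–risk objectives [7] applies to (1.1) with $p=2$ and independent jobs.

### 2.2. Trade-off curves and simple scheduling rules

Our price is the usual quality measure of an approximate Pareto set [9]. The factor of two in (1.2) is a standard property of weighted sums; see [1]. Tight worst-case analyses are known for other simple scheduling rules, such as Smith's rule on parallel machines [5] and, recently, dominant resource fairness under $\ell_q$ norms of completion times [2]. These do not involve a covariance matrix or a tunable weight.

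Lemma 2 below is a version of the familiar idea of combining schedules at a constant-factor delay; compare [10, 11].

## 3. Independent jobs

Throughout this section, $R_p(\pi)^p=\sum_j(\sigma_j\pi_j)^p$. We first collect three tools, and then apply them to the $\ell_q$ curve and to sorting rules.

### 3.1. Exchange, merging and counting

**Lemma 1.** *Let $\pi$ minimize $M+\theta R_q$ with $\theta<\infty$, and put $\lambda=\theta/(qR_q(\pi)^{q-1})$. If $i$ is below $j$, then*
$$\mu_j+\lambda\Delta\sigma_j^q\le\mu_i+\lambda\Delta\sigma_i^q\quad\text{for some }\Delta\in[\pi_j^{q-1},\,q\pi_j^{q-1}]. \tag{3.1}$$

*Proof.* By concavity of $x^{1/q}$, every $\pi'\in\Pi$ satisfies
$$\theta\big(R_q(\pi')-R_q(\pi)\big)\le\lambda\big(R_q(\pi')^q-R_q(\pi)^q\big).$$
Hence $\pi$ also minimizes $M+\lambda R_q^q$. Swapping $i$ and $j$ cannot decrease this function. This gives (3.1) with $\Delta=(\pi_j^q-\pi_i^q)/(\pi_j-\pi_i)$, which lies in the stated interval. □

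**Lemma 2.** *For any $\pi^1,\dots,\pi^c\in\Pi$, there is $\pi\in\Pi$ with $\pi\le c\,\pi^k$ for all $k$.*

*Proof.* List the jobs in non-decreasing order of $v_j=\min_k\pi^k_j$. At most $cmv$ jobs have $v_j\le v$, so job $j$ gets a position of at most $cv_j$. □

The next lemma compares an arbitrary schedule with a reference schedule. Call $s\in\{1,2,4,\dots\}$ a *scale* if $s<L$.

**Lemma 3.** *Let $\pi,\pi^*\in\Pi$ and $M(\pi^*)=R_p(\pi^*)^p=m$.*

*(a) There are numbers $z_s\ge0$ with $\sum_sz_s\le2$ such that, for each scale $s$, some job $i$ satisfies*
$$\pi_i\le s,\qquad s^2\mu_i\le16z_s,\qquad s^{p+1}\sigma_i^p\le4^{p+1}z_s .$$

*(b) Suppose that $s^2\mu_j\le a_s$ and $s^{p+1}\sigma_j^p\le b_s$ whenever $s$ is a scale and $s<\pi_j\le2s$. Then, for every $K\ge1$,*
$$\frac{M(\pi)}m\le K+\frac4K\sum_{s>K/2}a_s,\qquad \frac{R_p(\pi)^p}m\le K^p+\frac{2^{p+1}}K\sum_{s>K/2}b_s .$$

*Proof.* (a) Put $w_i=\mu_i\pi_i^*+(\sigma_i\pi_i^*)^p$, so that $\sum_iw_i=2m$. Let $E_s=\{i:s/2<\pi_i\le s\}$ and $z_s=\frac1m\sum_{i\in E_s}w_i$. These sets are disjoint, so $\sum_s z_s\le 2$.

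We have $|E_s|\ge ms/2$, and at most $ms/4$ jobs have $\pi^*_i\le s/4$. Hence at least $ms/4$ jobs of $E_s$ have $\pi_i^*>s/4$. One of them has $w_i\le4z_s/s$, and it satisfies the claim.

(b) The jobs with $\pi_j\le K\pi_j^*$ contribute at most $mK$ to $M$ and $mK^p$ to $R_p^p$. Every other job has $s<\pi_j\le2s$ for a scale $s>K/2$, and then $\pi_j^*<2s/K$. There are at most $2ms/K$ such jobs for each $s$. Each contributes at most $2a_s/s$ to $M$ and $2^pb_s/s$ to $R_p^p$. □

### 3.2. The price of the $\ell_q$ norm

For $p,q\in[1,\infty)$, define
$$\eta(p,q)=\begin{cases}\dfrac{p-q}{p(q+3)}&\text{if }q<p,\\[2ex] \dfrac{q-p}{pq+2q+p}&\text{if }q>p.\end{cases}$$
In particular, $\eta(2,1)=1/8$. In all cases $\eta<1/3$.

**Proposition 1.** *Fix distinct $p,q\in[1,\infty)$. Over the instances with $n$ independent jobs and $m$ machines, the supremum of $\operatorname{price}_p(\mathcal P_q)$ is $\Theta(L^{\eta(p,q)})$.*

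*Proof of the upper bound.* Fix $\pi^*$ and rescale so that $M(\pi^*)=R_p(\pi^*)^p=m$. Put $K=L^\eta$. We find a weight $\theta$ for which every minimizer has $M\lesssim mK$ and $R_p^p\lesssim mK^p$. We first identify a good value of the multiplier $\lambda$ of Lemma 1, and then pass from $\lambda$ to $\theta$.

*Step 1.* Let $\pi$ be a minimizer for some $0<\theta<\infty$, and let $s<\pi_j\le2s$. Apply (3.1) with the job $i$ from Lemma 3(a). Since $\Delta\asymp s^{q-1}$ and $z_s\le2$, we get
$$s^2\mu_j\lesssim z_s+\lambda s^{1-q/p},\qquad s^{p+1}\sigma_j^p\lesssim z_s+\lambda^{-p/q}s^{1-p/q}.$$
Lemma 3(b) gives
$$\frac{M(\pi)}m\lesssim K+\frac\lambda K\sum_{s>K/2}s^{1-q/p},\qquad \frac{R_p(\pi)^p}m\lesssim K^p+\frac{\lambda^{-p/q}}K\sum_{s>K/2}s^{1-p/q}.$$
Both sums are geometric.

- If $q<p$, they are $O(L^{1-q/p})=O(K^{q+3})$ and $O(K^{1-p/q})$. Put $\lambda_0=K^{-q-1}$.
- If $q>p$, they are $O(K^{1-q/p})$ and $O(L^{1-p/q})=O(K^{p+2+p/q})$. Put $\lambda_0=K^{1+q/p}$.

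In both cases,
$$M(\pi)\lesssim mK\Big(1+\frac\lambda{\lambda_0}\Big),\qquad R_p(\pi)^p\lesssim mK^p\Big(1+\Big(\frac{\lambda_0}\lambda\Big)^{p/q}\Big). \tag{3.2}$$

*Step 2.* The function $\theta\mapsto\min_\Pi(M+\theta R_q)$ is concave and has finitely many linear pieces. In the interior of a piece, all minimizers have the same $M$ and $R_q$. There $\lambda$ is a linear function $\lambda(\theta)$ of $\theta$. Overall, $\lambda(\theta)$ increases from $0$ to $\infty$, possibly with jumps at the breakpoints.

If $\lambda(\theta)=\lambda_0$ in the interior of a piece, (3.2) finishes the proof. Otherwise there is a breakpoint $\theta$ with $\lambda(\theta^-)\le\lambda_0\le\lambda(\theta^+)$. Let $(M^-,R^-)$ and $(M^+,R^+)$ be the values of $(M,R_q)$ on the pieces to its left and right.

If $R^-\le3R^+$, then $\lambda(\theta^-)\ge3^{1-q}\lambda_0$. By (3.2), a weight slightly smaller than $\theta$ works.

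If $R^->3R^+$, then $M^+\ge M^+-M^-=\theta(R^--R^+)>2\theta R^+$. Merge $\pi^*$ with a minimizer from the right piece by Lemma 2. Optimality at $\theta$ gives
$$M^++\theta R^+\le2m+2\theta R^+ .$$
Hence $M^+\le2m+M^+/2$, that is, $M^+\le4m$. A weight slightly larger than $\theta$ therefore has $M\le4m$. It also has $\lambda\ge\lambda_0$, so (3.2) gives $R_p^p\lesssim mK^p$. □

*Proof of the lower bound.* We generalize Example 1. Let $N=\lfloor n/(4m)\rfloor$ and $K=\lfloor c_0N^\eta\rfloor$, where $c_0\in(0,1)$ is a small constant. If $K<2$, then $L$ is bounded and there is nothing to prove. Otherwise $N\asymp L$, and $N'=\lceil N/K\rceil$ satisfies $K<N'<N$ and $N'\le2N/K$.

A *mean group of size $s$* consists of $ms$ jobs with $\mu_j=s^{-2}$ and $\sigma_j=0$. A *risk group of size $s$* consists of $ms$ jobs with $\mu_j=0$ and $\sigma_j=s^{-1-1/p}$. We use four groups:

- if $q<p$, risk groups of sizes $1,N$ and mean groups of sizes $K,N'$;
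- if $q>p$, mean groups of sizes $1,N$ and risk groups of sizes $K,N'$.

The remaining jobs have $\mu_j=\sigma_j=0$. Let $\pi^*$ list the four groups first, by increasing size. A group of size $s$ then has positions at most $4s$, so $M(\pi^*)\le8m$ and $R_p(\pi^*)^p\le2\cdot4^pm$.

We show that no $\pi\in\mathcal P_q$ has both $M(\pi)<mK/2$ and $R_p(\pi)^p<m(K/2)^p$. This gives a price of at least $K/16$.

Suppose that such a $\pi$ exists. The highest job of a group of size $S$ has position at least $S$. For both pairs $(s,S)=(1,K)$ and $(s,S)=(N',N)$, the following holds:

($\ast$) some job of the group of size $s$ is below the highest job of the group of size $S$.

Indeed, the smaller group would otherwise contribute at least $mS/s$ to $M$ or at least $m(S/s)^p$ to $R_p^p$, and $S/s\ge K/2$. By ($\ast$), some mean job is below some risk job. Hence $\theta<\infty$, and Lemma 1 applies.

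*Case $q>p$.* Applying (3.1) to the two pairs gives
$$\lambda K^{-1-q/p}\le1\qquad\text{and}\qquad N^{-2}\le\lambda qL^{q-1}(N/K)^{-q-q/p}.$$
Eliminating $\lambda$ yields $N^{q/p-1}\lesssim K^{1+q+2q/p}$, that is, $N^\eta\lesssim K$.

*Case $q<p$.* The pair $(N',N)$ gives $\lambda N^{-1-q/p}\le(K/N)^2$, so $\lambda\le K^2N^{q/p-1}$. Let $j$ be the highest job of the group of size $K$.

If $\pi_j\le K+1$, the pair $(1,K)$ gives $K^{-2}\le\lambda q(2K)^{q-1}$. If $\pi_j>K+1$, some job $i$ outside the two smallest groups is below $j$. Since $\mu_i<\mu_j$, inequality (3.1) forces $i$ to lie in the risk group of size $N$, and gives $K^{-2}\le\lambda qL^{q-1}N^{-q-q/p}\lesssim\lambda$.

Either way, $\lambda\gtrsim K^{-q-1}$. Hence $N^{1-q/p}\lesssim K^{q+3}$, and again $N^\eta\lesssim K$.

The implied constants do not depend on $c_0$. For small $c_0$, both cases contradict $K\le c_0N^\eta$. □

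**Remark 1.** The zeros in this instance are inessential. Adding a small $\epsilon>0$ to every $\mu_j$ and every $\sigma_j^q$ leaves (3.1) unchanged, so the proof also works with positive means and variances.

A large loss in (1.1) does require substantial risk. If $\gamma\sigma_j\le\kappa\mu_j$ for all $j$, then $\gamma R_p\le\kappa M$, and minimizing $M$ is already a $(1+\kappa)$-approximation.

### 3.3. The best power rule

The groups above show why SORT($\ell_1$) fails. For $p=2$, comparable groups of size $s$ have $\mu_j=s^{-2}$ or $\sigma_j=s^{-3/2}$, and no single weight balances these at all sizes. Raising $\sigma_j$ to the power $4/3$ removes the mismatch.

For $\alpha>0$, let $\mathcal Q_\alpha$ be the set of schedules that list the jobs in non-increasing order of $\mu_j+\theta\sigma_j^\alpha$ for some $\theta\in[0,\infty]$. Thus $\mathcal Q_1=\mathcal P_1$.

**Proposition 2.** *Fix $p\in(1,\infty)$ and put $\zeta=\frac{p-1}{4(p+1)}$. Every instance with independent jobs satisfies*
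$$\operatorname{price}_p\big(\mathcal Q_{2p/(p+1)}\big)\lesssim(\log 2L)^\zeta .$$
*For all $n\ge m$, some instance with independent jobs satisfies*
$$\operatorname{price}_p\Big(\bigcup_{\alpha>0}\mathcal Q_\alpha\Big)\gtrsim(\log 2L)^\zeta .$$

*Proof. Upper bound.* Normalize $\pi^*$ as in Lemma 3. Put $\alpha=2p/(p+1)$, $T=\log_2(2L)$, $K=T^\zeta$ and $\theta=K^{-2}$. Let $\pi$ be any schedule sorted by $\mu_j+\theta\sigma_j^\alpha$.

If $s<\pi_j\le2s$, comparison with the job from Lemma 3(a) gives
$$s^2(\mu_j+\theta\sigma_j^\alpha)\lesssim z_s+\theta z_s^{2/(p+1)}.$$
Since $z_s\le2$, it follows that
$$s^2\mu_j\lesssim z_s+K^{-2}z_s^{2/(p+1)},\qquad s^{p+1}\sigma_j^p=(s^2\sigma_j^\alpha)^{(p+1)/2}\lesssim K^{p+1}z_s .$$
There are at most $T$ scales, so Hölder's inequality gives $\sum_sz_s^{2/(p+1)}\lesssim T^{(p-1)/(p+1)}=K^4$. Lemma 3(b) now yields $M(\pi)\lesssim mK$ and $R_p(\pi)^p\lesssim mK^p$.

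*Lower bound.* We may assume that $L$ is large. Put $T=\lfloor\frac12\log_2L\rfloor$, $K=T^\zeta$, and $s_t=2^tT$ for $t=0,\dots,T+1$. Call $t=0$ and $t=T+1$ *outer*, and the other indices *inner*. Each index has one risk group and one mean group, with the following parameters. As before, a group of size $x$ has $mx$ jobs.

| Group | $\mu_j$ | $\sigma_j$ | Size |
|---|---|---|---|
| outer risk | $0$ | $s_t^{-1-1/p}$ | $s_t$ |
| outer mean | $2(Ks_t)^{-2}$ | $0$ | $\lceil Ks_t\rceil$ |
| inner risk | $0$ | $s_t^{-1-1/p}$ | $\lceil s_tT^{-1/(p+1)}\rceil$ |
| inner mean | $(Ks_t)^{-2}$ | $0$ | $\lceil Ks_tT^{-1/2}\rceil$ |

The sizes sum to $O(KT2^T)=o(L)$. The remaining jobs have $\mu_j=\sigma_j=0$.

For each row of the table, take a schedule that lists the groups of this row first, by increasing $t$. The sizes grow geometrically, so each of these groups has positions at most a constant times its size. An outer group then contributes $O(m)$ to $M$ or $R_p^p$, and an inner group contributes $O(m/T)$. Merging the four schedules by Lemma 2 gives $\pi^*$ with $M(\pi^*)\lesssim m$ and $R_p(\pi^*)^p\lesssim m$.

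Let $\pi$ be sorted according to arbitrary $\alpha$ and $\theta$. Put $x_t=\theta s_t^{-\alpha(1+1/p)}(Ks_t)^2$.

If $x_t<2$ for an outer $t$, its risk group is listed after its mean group. Then
$$R_p(\pi)^p\ge ms_t\cdot s_t^{-p-1}(Ks_t)^p=mK^p .$$
Otherwise $x_t\ge2$ for all $t$, because $x_t$ is monotone in $t$. Every inner mean group is then listed after the risk group with the same index. Hence
$$M(\pi)\ge\sum_{t=1}^T mKs_tT^{-1/2}\cdot(Ks_t)^{-2}\cdot s_tT^{-1/(p+1)}=\frac{mT^{2\zeta}}K=mK .$$
In both cases $\pi$ loses a factor $\gtrsim K$. □

## 4. The $\ell_1$ norm with dependent jobs

In this section $p\in(1,\infty)$ and $D=n^{1-1/p}$. We have $R_p\le R_1\le DR_p$. Taking $\theta=\gamma$ in (1.2) shows that every instance satisfies
$$\operatorname{price}_p(\mathcal P_1)\le2D. \tag{4.1}$$
For lower bounds, the following lemma lets us disregard the means.

**Lemma 4.** *Let $A$ be symmetric positive semidefinite and $\pi^*\in\Pi$. Suppose that every minimizer $\pi$ of $\|A\pi\|_1$ satisfies $\|A\pi\|_p\ge\rho\|A\pi^*\|_p>0$. Then, for every sufficiently small $\epsilon>0$, there is $\mu>0$ such that the instance with $\Sigma^{1/2}=A+\epsilon\operatorname{Id}$ has $\operatorname{price}_p(\mathcal P_1)\ge\rho/2$.*

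*Proof.* Since $\Pi$ is finite, a small perturbation creates no new minimizers of $R_1$. The hypothesis therefore holds for the perturbed matrix with $\rho/2$ in place of $\rho$.

Let $\pi^0$ minimize the perturbed $R_1$, and put $\mu=C\mathbf 1-\pi^0$ with any $C>L$. All schedules have the same sum and the same Euclidean norm. By the Cauchy–Schwarz inequality, $\pi^0$ is thus the unique minimizer of $M$. As $\pi^0$ minimizes both criteria, every member of $\mathcal P_1$ minimizes $R_1$. □

The perturbation preserves non-negativity, copositivity and strict lower bounds on correlations. All instances below therefore have positive means and positive definite covariance matrices. By taking $C$ large, we can also make $M(\pi^*)/\min_\Pi M$ arbitrarily close to $1$. The $\ell_1$ curve then misses a large reduction of risk that costs almost nothing in the mean.

### 4.1. Non-negative square roots

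**Proposition 3.** *Over the instances with $A\ge0$ entrywise, the supremum of $\operatorname{price}_p(\mathcal P_1)$ is $\Theta(\min\{\sqrt D,L\})$. On these instances, SORT($\ell_1$) with the weight $\gamma$ is an $O(\min\{\sqrt D,L\})$-approximation for (1.1).*

*Proof. Upper bound.* Absorb $\gamma$ into $A$ and write $F=M+R_p$. Let $\pi^*$ minimize $F$, and scale so that $F(\pi^*)=1$. Let $\pi$ be sorted by $h=\mu+A\mathbf 1$. Since $F$ is monotone on non-negative vectors and $\pi\le L\pi^*$, we have $F(\pi)\le L$. It remains to prove $F(\pi)\lesssim\sqrt D$.

Let job $j$ have position $l\ge2$. Put $U=\{k:\pi_k^*\le l/4\}$, and let $E$ be the set of jobs that are below $j$ and not in $U$. There are $m(l-1)\ge ml/2$ jobs below $j$, so $|E|\ge ml/4\ge|U|$.

We have $\sum_{i\in E}\mu_i\le4/l$. By symmetry and non-negativity of $A$, followed by Hölder's inequality,
$$\sum_{i\in E}(A\mathbf 1)_i=\sum_{i\in E}\sum_{k\notin U}A_{ik}+\sum_{k\in U}\sum_{i\in E}A_{ki}\le\frac4l\Big(\sum_{i\in E}(A\pi^*)_i+\sum_{k\in U}(A\pi^*)_k\Big)\le\frac8l|E|^{1-1/p}.$$
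Since $h_j\le h_i$ for all $i\in E$, averaging gives
$$h_j\pi_j\le12|E|^{-1/p}\le48(m\pi_j)^{-1/p}.$$

Put $K=\sqrt D$ and $B=\{j:\pi_j>K\pi_j^*\}$. The jobs in $B$ have $\pi_j\ge2$ and $\pi_j^*<L/K$. Hence
$$\sum_{j\in B}h_j\pi_j\le48m\sum_{1\le k\le L/K}(mKk)^{-1/p}\lesssim\frac{(mL)^{1-1/p}}K\lesssim K .$$
The coordinates of $\pi$ outside $B$ contribute at most $K$ to $F$. By the triangle inequality and $\|\cdot\|_p\le\|\cdot\|_1$, those in $B$ add at most $\sum_{j\in B}h_j\pi_j$. Thus $F(\pi)\lesssim K$, and (1.2) bounds the price.

*Lower bound.* Put $K=\min\{\sqrt D,L\}$. We may assume $K\ge4$, so $n\ge16$. Split the jobs into job $1$, a set $I$ of $a=\lceil n/K\rceil$ jobs, and the set $J$ of the remaining jobs. Then $|J|\ge n/2$. Put
$$u=\Big\lceil\frac{a+1}m\Big\rceil\le\frac LK+3\le\frac{4L}K,\qquad x=\frac1{au}\le\frac{mK^2}{n^2},$$
and define
$$b=e_1+x\mathbf 1_I,\qquad A=bb^\top+3x\operatorname{diag}(\mathbf 1_J).$$

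Let $\pi^*$ list job $1$, then $I$, then $J$. We have $b^\top\pi^*\le2$ and $\|b\|_1\le2$, so
$$R_p(\pi^*)\le4+3xLn^{1/p}\le4+6K^2/D\le10 .$$

The column sums of $A$ are at most $2x$ on $I$ and equal to $3x$ on $J$. In a minimizer $\pi$ of $R_1$, no job of $I$ is therefore below a job of $J$. All jobs of $I$ have positions at least $n/(2m)\ge L/4$, and
$$R_p(\pi)\ge(A\pi)_1=b^\top\pi\ge\frac{axL}4=\frac L{4u}\ge\frac K{16}.$$
Lemma 4 completes the proof. □

### 4.2. Copositive square roots

Copositivity is enough for the $\ell_1$ problem to be solved by sorting. It is not enough for the guarantee of Proposition 3, because a good schedule can exploit cancellation within a row of $A$.

**Proposition 4.** *Let $n\ge2m$. Over the instances with copositive $A$, the supremum of $\operatorname{price}_p(\mathcal P_1)$ is $\Theta(D)$. The lower bound holds even if all negative entries of $A$ lie in the first row and column.*

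*Proof.* The upper bound is (4.1). For the lower bound, assume $n\ge16$. Put $\nu=n/m\ge2$ and $k=\lfloor n/4\rfloor-1\ge n/8$. Split the jobs into job $1$, a set $I$ of $k$ jobs, and the rest $J$.

Let $\pi^*$ list job $1$, then $J$, then $I$. The jobs of $I$ get positions at least $\lceil3\nu/4\rceil\ge L/2$. Therefore $x=1/\sum_{j\in I}\pi_j^*$ satisfies $xL\le2/k\le16/n$.

Let $S=\mathbf 1^\top\pi$, which is the same for all schedules. Define
$$b=e_1-x\mathbf 1_I,\qquad A=bb^\top+\frac{xL}S\mathbf 1\mathbf 1^\top+x\operatorname{diag}(\mathbf 1_I).$$
This matrix is positive semidefinite, and
$$A\pi=(b^\top\pi)\,b+xL\mathbf 1+x\operatorname{diag}(\mathbf 1_I)\pi .$$
Since $\pi^*$ gives $I$ the highest positions, $0=b^\top\pi^*\le b^\top\pi\le L$ for all $\pi\in\Pi$. It follows that $A$ is copositive and that
$$0<R_p(\pi^*)\le2xLn^{1/p}\le32/D .$$

The column sums on $I$ exceed those on $J$ by $x-x(1-kx)=kx^2>0$. In a minimizer $\pi$ of $R_1$, no job of $J$ is therefore below a job of $I$. The positions in $I$ are then at most
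$$\lceil(k+1)/m\rceil\le\lceil\nu/4\rceil\le\tfrac23\lceil3\nu/4\rceil .$$
For $2\le\nu\le4$, the last inequality holds because $\lceil\nu/4\rceil=1$. For $\nu>4$, it holds because $\nu/4+1\le\nu/2$.

Hence $x\sum_{j\in I}\pi_j\le2/3$, and $R_p(\pi)\ge(A\pi)_1\ge b^\top\pi\ge1/3$. Apply Lemma 4 with $\rho=D/96$. □

### 4.3. Positively correlated jobs

One might expect Proposition 3 to extend from $A\ge0$ to $\Sigma\ge0$. The next construction shows that it fails even for almost perfectly correlated jobs.

**Proposition 5.** *Fix $\varepsilon,\delta\in(0,1)$. For all sufficiently large $n$, there is a single-machine instance in which all correlations exceed $1-\delta$ and $\operatorname{price}_2(\mathcal P_1)=\Omega(n^{1/2-\varepsilon})$.*

*Proof.* The matrix $A$ will be a dominant positive factor plus a chain of signed factors. Each signed factor is spread over many rows, so it is cheap in $\ell_2$ and expensive in $\ell_1$. To cancel these factors, the $\ell_1$ optimum must give high positions to smaller and smaller groups of jobs. The last group makes the standard deviation large.

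*The groups.* Fix an integer $t\ge1$ with $2/4^{t+1}\le\varepsilon$. In this proof, constants may depend on $t$ and $\delta$. Put
$$w=n^{1/4^{t+1}},\qquad \tau_i=w^{-2(4^i-1)}\quad(0\le i\le t),\qquad \rho=\frac1{\tau_t}=\frac{\sqrt n}{w^2}\ge n^{1/2-\varepsilon}.$$
Job $1$ forms a group by itself. For $1\le i\le t$, take groups $I_i$ and $U_i$ with
$$|I_i|=a_i=\lfloor\tau_in\rfloor,\qquad |U_i|=k_i=\lfloor\tau_{i-1}^2n/w^2\rfloor .$$
The remaining $a_0=(1-o(1))n$ jobs form the group $I_0$.

From $\tau_i=\tau_{i-1}^4w^{-6}$ and $\sqrt n=\rho w^2$, we obtain
$$k_i^3\asymp a_{i-1}^2a_i,\qquad \sqrt{k_i}\asymp\rho\,w\,\tau_{i-1}. \tag{4.2}$$
In the sequence $1,a_t,k_t,a_{t-1},\dots,a_1,k_1,a_0$, the ratio of each term to the next tends to zero.

For a group $G$, put $v_G=\mathbf 1_G/|G|^2$ and $Y_G(\pi)=v_G^\top\pi$. Every schedule has $Y_G\ge1/2$. We use two particular schedules:

- $\pi^*$ lists the groups by increasing size, so $Y_G(\pi^*)\le2$ for all $G$;
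- $\pi'$ lists $\{1\},U_t,\dots,U_1,I_0,I_1,\dots,I_t$, so $Y_{U_i}(\pi')\asymp1$ and $Y_{I_i}(\pi')\asymp1/\tau_i$.

*The matrix.* Let $g=\sum_Gv_G$. Then $g>0$, $g_1=1$, and $1\le\|g\|_2\le\|g\|_1\le2t+2$. For $1\le i\le t$, put
$$f_i=v_{U_i}+v_{I_{i-1}}-\beta_iv_{I_i},$$
where $\beta_i$ is chosen so that $f_i^\top\pi'=0$. Then $\beta_i\asymp\tau_i/\tau_{i-1}$. For large $n$ we have $\beta_i\le 1$, so $|f_i|\le g$ entrywise. By (4.2),
$$\|f_i\|_2\le k_i^{-3/2}+a_{i-1}^{-3/2}+\beta_ia_i^{-3/2}\lesssim k_i^{-3/2}.$$
Define
$$A=Hgg^\top+Z,\qquad Z=\sum_{i=1}^tk_i^{3/2}f_if_i^\top .$$
Column $j$ of $A$ has the form $g_j(Hg+r_j)$, where $\|r_j\|_2$ is bounded by a constant that depends only on $t$. The correlation of two jobs is the cosine of the angle between their columns. We can therefore choose a constant $H=H(t,\delta)\ge1$ so that all correlations exceed $1-\delta$. The same form of the columns gives
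$$R_2(\pi^*)\lesssim g^\top\pi^*\lesssim1 .$$

*The $\ell_1$ optimum.* Let $\pi$ minimize $R_1$. Since $Z\pi'=0$,
$$R_1(\pi)\le R_1(\pi')=H\|g\|_1\,g^\top\pi'\lesssim\rho .$$
The first row of $Z$ is zero, so $Hg^\top\pi=(A\pi)_1\lesssim\rho$. Consequently,
$$\|Z\pi\|_1\le R_1(\pi)+H\|g\|_1\,g^\top\pi\lesssim\rho .$$
Among $f_1,\dots,f_t$, only $f_i$ is non-zero on $U_i$. The rows in $U_i$ thus contribute exactly $\sqrt{k_i}\,|f_i^\top\pi|$ to $\|Z\pi\|_1$. By (4.2),
$$|f_i^\top\pi|\lesssim\frac1{w\,\tau_{i-1}}. \tag{4.3}$$

We claim that $Y_{I_i}(\pi)\gtrsim1/\tau_i$ for $0\le i\le t$. This holds for $i=0$, since $\tau_0=1$. If it holds for $i-1$, then (4.3) and $w\to\infty$ give
$$\beta_iY_{I_i}(\pi)\ge Y_{I_{i-1}}(\pi)-|f_i^\top\pi|\gtrsim1/\tau_{i-1},$$
which is the claim for $i$. Finally,
$$R_2(\pi)\ge(A\pi)_1\ge Y_{I_t}(\pi)\gtrsim\rho ,$$
and Lemma 4 completes the proof. □

**Remark 2.** These instances are easy to approximate. With $\sigma_j=\sqrt{\Sigma_{jj}}$, the bound on the correlations gives $\sqrt{1-\delta}\,\sigma^\top\pi\le R_2(\pi)\le\sigma^\top\pi$. Sorting by $\mu_j+\gamma\sigma_j$ is therefore within a factor $(1-\delta)^{-1/2}$ of the optimum. Here the $\ell_1$ formulation performs polynomially worse when it receives the full covariance matrix than when it receives only the diagonal.

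## 5. Conclusion

The agreement between the $\ell_1$ and $\ell_2$ curves observed in [8] cannot be turned into a constant-factor guarantee, however the weight is tuned. On one machine, the worst-case loss has exponent $1/8$ for independent jobs, $1/4$ for a non-negative square root of the covariance matrix, and $1/2$ for a copositive square root or for positively correlated jobs. For independent jobs, replacing $\sigma_j$ by $\sigma_j^{4/3}$ keeps one sort per weight and reduces the loss to a twelfth root of a logarithm. This order is optimal among power rules.

Our bounds are tight up to constant factors except in Proposition 5, which determines only the exponent and covers only one machine. It remains open whether positively correlated jobs can force a loss of $\Omega(\sqrt n)$. An average-case analysis that explains the small differences on the random instances of [8] would complement these results.
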